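\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\trivlist\item[\hskip\labelsep{\bf Proof.}]}{\hfill$\bullet$\endtrivlist}
\newenvironment{ex}[1]{\trivlist\item[\hskip\labelsep{\bf Example #1.}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\Fix}{\operatorname{Fix}}

\title{Any group shift on $\Z^d$ with strongly controllable cylinder codes\\
is isomorphic to a periodic generator group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}

Let $G$ be a finite group, not necessarily abelian. A group shift on $\Z^d$ is a closed,
shift invariant subgroup $A$ of $G^{\Z^d}$. For $d=1$, Mackenthun showed that if $A$ is strongly
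controllable, it is isomorphic to a generator group: a full Cartesian product of label sets whose
multiplication is given by finite elementary groups. We find the exact extension to group shifts
in every dimension. The elements of $A$ with $d-1$ given independent periods form a one
dimensional group shift, a cylinder code. We show that $A$ is isomorphic to a generator group that
is periodic under a subgroup of finite index in $\Z^d$ if and only if all its cylinder codes are
strongly controllable. This holds if and only if $A$ has the periodic point counts of a full shift,
if and only if $A$ is a retract of a full shift, and if and only if the product of $A$ with some
full shift is conjugate to a full shift under all of $\Z^d$. These conditions are decidable.
For every $d\ge2$, an example shows that the generator group cannot always be made invariant
under all of $\Z^d$.

\section{INTRODUCTION}

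Fix a finite group $G$ and an integer $d\ge1$. A group shift $A$ is a closed subgroup of $G^{\Z^d}$
that is invariant under all shifts. For a subgroup $\Lambda$ of $\Z^d$, let $\Fix(\Lambda)$ be the
group of elements of $A$ fixed by $\Lambda$. If $\Lambda$ has rank $d-1$, these elements live on the
cylinder $\Z^d/\Lambda$ and form a one dimensional group shift, which we call a {\it cylinder code}
of $A$. We write $[n]^{\Z^d}$ for the full shift on $n\ge1$ letters. For $E\subset\Z^d$, we write
$A^E$ for the elements of $A$ that are the identity outside $E$, and $E_\ell$ for
$E+[-\ell,\ell]^d$. The remaining terms in our main theorem are defined in Section 2.

\begin{thm}
\label{main}
For any group shift $A$ on $\Z^d$ over any finite group, the following are equivalent.
\begin{enumerate}
\item[(a)] Every cylinder code of $A$ is strongly controllable.
\item[(b)] $A$ has a generator chain whose period $\Lambda$ has finite index in $\Z^d$. Hence $A$ is
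isomorphic to a generator group $(\calu,\circ)$ with finite elementary groups, by a
$\Lambda$-equivariant sliding block map with a sliding block inverse.
\item[(c)] For some $n,q\ge1$, the $\Z^d$ shifts $A\times[n]^{\Z^d}$ and $[qn]^{\Z^d}$ are conjugate.
\item[(d)] For some $q\ge1$, we have $|\Fix(\Lambda)|=q^{[\Z^d:\Lambda]}$ for every $\Lambda$ of finite index.
\item[(e)] $A$ is a retract of a full shift.
\item[(f)] For some $\ell$, we have $A^{E\cup F}\subset A^{E_\ell}A^{F_\ell}$ for all $E,F\subset\Z^d$.
\item[(g)] For every $\Lambda$ of finite index, every cocycle $\Lambda\to A$ is a coboundary.
\end{enumerate}
When these hold, the chain in (b) can be chosen with depth at most $2^d$.
\end{thm}

For $d=1$ the only cylinder code is $A$ itself. Then (a)$\Rightarrow$(b) is a form of the main
theorem of Mackenthun \cite{M1,M2} for group shifts: $A$ is an invertible linear system whose input
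is a generator group. Here a linear system means a homomorphism from an input group to an output
group. For $d\ge2$, it is not enough that elements of $A$ can be glued across any gap of fixed
width (Example 1). Weaker controllability does give a linear system, but one that may have a kernel.

\begin{thm}
\label{image}
A group shift $A$ on $\Z^d$ is the image of a generator group of some period $\Lambda$, under a
continuous $\Lambda$-equivariant homomorphism, if and only if the elements of finite support
are dense in $A$.
\end{thm}

The one dimensional theory begins with Kitchens \cite{Ki}, who showed that a group shift on $\Z$ is
conjugate to the product of a full shift and a finite system. Forney and Trott \cite{FT} and Loeliger
and Mittelholzer \cite{LM} built encoders from generators of shortest span. Mackenthun \cite{M1,M2}
made the generator labels into a group and described its elementary groups. These constructions
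use the two normal chains given by the past and the future on the time axis.

On $\Z^d$, Kitchens and Schmidt \cite{KS} showed that group shifts are of finite type and have dense
periodic points. The work closest to ours is that of Boyle and Schraudner \cite{BS}. They showed that
every group shift factors onto a full shift of equal entropy, and that completely positive entropy
does not imply conjugacy to a full shift. For linear codes over a field, the existence of an invertible
encoder is a question about free modules. It is answered by multidimensional systems theory \cite{FV}
and the Quillen--Suslin--Swan theorem \cite{Sw}, and no loss of period occurs. We claim nothing new
for that case. Freeness is the wrong condition even over $\Z/4$ (Example 2), and for nonabelian $G$
there is no dual module. Retracts of full shifts were characterized among general subshifts by Poirier
and Salo \cite{PS}; see also Meyerovitch \cite{Me}. To our knowledge, it was not known for general $G$
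and $d$ that any of (a), (d), (e) or (f) gives a conjugacy as in (b) or (c).

Our results have the following limits. We treat shift invariant systems, and so also periodic systems
after blocking. The arbitrary time variation that \cite{M1} allows for $d=1$ is not extended here.
The passage to a subgroup in (b) is necessary, by Example 2. We do not decide whether $n=1$ is
always possible in (c).

The paper is organized as follows. Section 2 reviews group shifts and defines generator groups on
$\Z^d$. Section 3 shows that each condition of Theorem \ref{main} implies (a), and that (f) gives
equivariant coset representatives. Section 4 contains the main step. We cut $\Z^d$ in a generic
direction, and show that condition (a) passes from $A$ to the subgroup supported in a slab, a group
shift of dimension $d-1$. Sections 5 and 6 use this step to prove (c) and (b) by induction on $d$.
Section 7 gives consequences and examples.

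\section{GROUP SHIFTS AND GENERATOR GROUPS}

\subsection{Group shifts}

The shift is $(\sigma^ta)(s)=a(s-t)$, the identity of $A$ is $\one$, and $\chi^E$ is restriction to $E$.
Each $A^E$ is a closed normal subgroup of $A$. A {\it conjugacy} is an equivariant homeomorphism; it
need not be a homomorphism. $A$ is a {\it retract} of a subshift $B$ if there are continuous equivariant
maps $A\to B\to A$ whose composition is the identity. A continuous map between subshifts that is
equivariant for a subgroup of finite index is a sliding block map: it has a {\it range} $\rho$ such
that the output at $t$ depends only on the input within distance $\rho$ of $t$. We allow $d=0$ in
inductions. A group shift is then a finite group, and (b)--(g) are trivially true.

Suppose a family of elements of $A$ is totally ordered, and each site lies in the support of only
finitely many of them. Then their ordered product is defined site by site, and lies in every closed
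subgroup containing the factors. Products over subsets of $\Z^d$ are taken in the lexicographic
order $<$, which is translation invariant.

Let $\lambda:\Z^d\to\Z$ be a surjective homomorphism with kernel $H$, and let $\lambda(e)=1$.
{\it Row} $i$ is the set $H+ie$. For an interval $I\subset\Z$, we write $A^I$ and $\chi^I$ for
$A^{\lambda^{-1}(I)}$ and $\chi^{\lambda^{-1}(I)}$. If $I$ is finite, $A^I$ and $\chi^I(A)$ are group
shifts on $H\simeq\Z^{d-1}$ with alphabet $G^I$. Any $\Lambda$ of rank $d-1$ has finite index in such
an $H$. The cylinder code $C=\Fix(\Lambda)$, with the shift $\sigma^e$, is then a group shift on $\Z$
with alphabet $G^{H/\Lambda}$. It is {\it strongly controllable} if
$$
C=C^{(-\infty,k)}\,C^{[-k,\infty)}
$$
for some $k\ge0$. This says that any past can be joined to any future in $2k$ steps, as in \cite{FT,M1}.

If $\Lambda$ acts on a group by automorphisms, a {\it cocycle} is a map $c$ from $\Lambda$ to that group
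with $c(s+t)=c(s)\,s(c(t))$. It is a {\it coboundary} if $c(t)=z^{-1}t(z)$ for some $z$. To {\it modify}
$c$ by $z$ is to replace it with the cocycle $z\,c(t)\,t(z)^{-1}$.

We use three known facts.
\begin{enumerate}
\item[(F1)] Every group shift on $\Z^d$ is of finite type, and its points with finite orbit are dense
\cite{KS}. Finite type means that there is a cube such that any array that agrees with some element of
$A$ on each translate of the cube belongs to $A$. We call these translates {\it windows}.
\item[(F2)] Every group shift on $\Z$ is conjugate to the product of a full shift and an automorphism of
a finite group \cite{Ki}.
\item[(F3)] If $K$ is a closed subgroup of a profinite group $W$, then $W\to W/K$ has a continuous section
\cite[I.1.2]{Se}.
\end{enumerate}

\subsection{The generator group and its elementary groups}

The following definition adapts the granules of \cite{FT} and the generator group of \cite{M1}.
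Let $\Lambda$ have finite index in $\Z^d$. A {\it generator chain} of $A$ with {\it period} $\Lambda$ and
{\it depth} $r$ is a chain
$$
\{\one\}=A_0\subset A_1\subset\cdots\subset A_r=A
$$
of closed $\Lambda$-invariant normal subgroups, with $\Lambda$-equivariant isomorphisms of topological groups
$$
A_k/A_{k-1}\simeq\Gamma_k^\Lambda=\prod_{t\in\Lambda}\Gamma_k^t,\qquad\Gamma_k\text{ finite}.
$$
We require that each coordinate subgroup $\Gamma_k^t$, called a {\it granule}, is normal in $A/A_{k-1}$
and consists of cosets of elements of finite support. The period may be replaced by any subgroup of
finite index, by grouping the coordinates into finite blocks.

For each $\gamma\in\Gamma_k^0$ choose a representative $g_k(\gamma)$ of finite support, a {\it generator},
with $g_k(1)=\one$. Let $\calu=\prod_k\Gamma_k^\Lambda$ be the set of all arrays $u=(u_k^t)$ of
{\it labels}, and put
$$
f(u)=f_1(u_1)\cdots f_r(u_r),\qquad f_k(u_k)=\prod_{t\in\Lambda}\sigma^tg_k(u_k^t).
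$$
The coset of $f_k(u_k)$ in $A_k/A_{k-1}$ is $u_k$. Therefore $f:\calu\to A$ is a bijection. It is
continuous and $\Lambda$-equivariant, so $f$ and $f^{-1}$ are sliding block maps. The {\it generator group}
$(\calu,\circ)$ is defined by $f(u\circ\dot u)=f(u)f(\dot u)$.

Call a finite set $D$ of indices $(k,t)$ a {\it tile} if the labels of $u\circ\dot u$ in $D$ depend only on
the labels of $u$ and $\dot u$ in $D$. The label arrays on a tile then form a finite group, an
{\it elementary group}. The projections from $\calu$ to a tile, and from a tile to a smaller tile, are
homomorphisms. Finite unions and $\Lambda$-translates of tiles are tiles.

\begin{lem}
Every index lies in a tile. Hence the translates of finitely many elementary groups determine $\circ$.
\end{lem}

\begin{prf}
We use descending induction on $k$. Modulo $A_{k-1}$ we have $f(u)=xb$, where $x=f_k(u_k)$ and
$b=f_{k+1}(u_{k+1})\cdots f_r(u_r)$. Use the same notation with dots for $\dot u$ and
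$\ddot u=u\circ\dot u$. Modulo $A_{k-1}$,
$$
\ddot x=x\,(b\dot xb^{-1})\,(b\dot b\ddot b^{-1}).
$$
Since $A_k$ is normal, $b$, $\dot b$ and $\ddot b$ are continuous functions of the labels of $u$ and
$\dot u$ at levels above $k$. Conjugation by $b$ preserves each granule, so it acts on $\Gamma_k^\Lambda$
coordinate by coordinate. Thus $\ddot u_k^t=u_k^t\,\alpha(\dot u_k^t)\,\kappa$, where
$\alpha\in\operatorname{Aut}\Gamma_k$ and $\kappa\in\Gamma_k$ are continuous functions of the labels at
levels above $k$. They depend on finitely many indices, which lie in a tile by induction. Adding $(k,t)$
to it gives a tile.
\end{prf}

\section{SPLITTING AND COCYCLES}

\begin{lem}
\label{split}
If $A$ is a retract of a full shift, or is conjugate to a full shift under a subgroup of finite index,
then (f) holds. In particular, each of (b), (c) and (e) implies (f).
\end{lem}

\begin{prf}
In either case there are a full product of finite sets $\calu$ and maps $\iota:A\to\calu$ and
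$f:\calu\to A$, both of some range $\rho$, with $f\iota$ the identity. Let $a\in A^{E\cup F}$. Then
$\iota(a)$ agrees with $\iota(\one)$ outside $E_\rho\cup F_\rho$. Let $u$ equal $\iota(a)$ on $E_\rho$ and
$\iota(\one)$ elsewhere. Then $u$ agrees with $\iota(a)$ outside $F_\rho$. Hence $f(u)\in A^{E_{2\rho}}$ and
$f(u)^{-1}a\in A^{F_{2\rho}}$. Finally, (c) implies (e), by pairing $a$ with a constant array.
\end{prf}

We next solve the equation $g=z^{-1}\tau(z)$, the analogue here of Lang's equation for algebraic groups.
We split $g$ into a forward part and a backward part, as is usual for hyperbolic automorphisms, and keep
track of supports so that the step can be repeated.

Let $\Lambda$ be any subgroup of $\Z^d$, acting by homeomorphisms on a compact space $\Omega$. Let $\calg$ be
the group of continuous maps $\Omega\to A$, with the action $t(g)(\omega)=\sigma^tg((-t)\omega)$. Let
$\calg^E$ be the normal subgroup of maps into $A^E$.

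\begin{lem}
\label{lang}
Assume $A$ satisfies (f).
\begin{enumerate}
\item[(i)] There is an $\ell$ such that, for all $\Lambda$-invariant sets $E$ and $F$, every $\Lambda$-fixed
element of $\calg^{E\cup F}$ is a product $ab$ of $\Lambda$-fixed elements $a\in\calg^{E_\ell}$ and
$b\in\calg^{F_\ell}$.
\item[(ii)] Every cocycle $\Lambda\to\calg$ is a coboundary.
\end{enumerate}
In particular, taking $\Omega$ to be a point, (f) implies (g).
\end{lem}

\begin{prf}
We use induction on the rank of $\Lambda$. In rank $0$, (ii) is trivial, and (i) follows from (f) because the
surjection $A^{E_\ell}\to A^{E_\ell}A^{F_\ell}/A^{F_\ell}$ has a continuous section by (F3). Now let
$\Lambda=\Lambda'\oplus\Z\tau$, and let $\ell$ be the constant for $\Lambda'$.

{\it Claim.} If $E$ is $\Lambda$-invariant and $g\in\calg^E$ is $\Lambda'$-fixed, then $g=z^{-1}\tau(z)$ for
some $\Lambda'$-fixed $z\in\calg^{E_\ell}$.

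Choose a homomorphism $\mu:\Z^d\to\Z$ with $\mu(\Lambda')=0$ and $\mu(\tau)>0$. By (i) for $\Lambda'$, we have
$g=g_+g_-$ with $\Lambda'$-fixed factors supported in $(E\cap\{\mu\ge0\})_\ell$ and $(E\cap\{\mu<0\})_\ell$,
respectively. Put
$$
p=\cdots\tau^{-2}(g_-)\,\tau^{-1}(g_-),\qquad h=pg_+p^{-1},\qquad v=h\,\tau(h)\,\tau^2(h)\cdots.
$$
The element $h$ has the same support as $g_+$. At each site, therefore, both products have only finitely many
nontrivial factors, uniformly on $\Omega$. So $p$ and $v$ are $\Lambda'$-fixed elements of $\calg^{E_\ell}$,
with $\tau(p)=pg_-$ and $v\,\tau(v)^{-1}=h$. For $z=v^{-1}p$ we get $z^{-1}\tau(z)=p^{-1}hpg_-=g$. This proves
the claim.

For (i), let $g\in\calg^{E\cup F}$ be $\Lambda$-fixed, and write $g=ab$ by (i) for $\Lambda'$. Since $\tau(g)=g$,
the element $a^{-1}\tau(a)=b\,\tau(b)^{-1}$ is supported in $E_\ell\cap F_\ell$. By the claim it equals
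$z^{-1}\tau(z)$, where $z$ is $\Lambda'$-fixed and supported in $E_{2\ell}\cap F_{2\ell}$. Then $az^{-1}$ is
$\Lambda$-fixed, and $g=(az^{-1})(zb)$ proves (i) with constant $2\ell$.

For (ii), by induction we may modify the cocycle $c$ so that it is trivial on $\Lambda'$. For $s\in\Lambda'$,
expanding $c(s+\tau)$ in both orders gives $s(c(\tau))=c(\tau)$. By the claim, $c(\tau)=z^{-1}\tau(z)$ with $z$
fixed by $\Lambda'$. Modifying $c$ by $z$ makes it trivial on $\Lambda$.
\end{prf}

\begin{cor}
\label{section}
Let $\Z^d$ act by continuous automorphisms on a profinite group $W$. Let $K$ be a closed invariant subgroup that
is equivariantly isomorphic to a group shift satisfying (f). Then $W\to W/K$ has a continuous equivariant section
that takes the coset $K$ to the identity.
\end{cor}

\begin{prf}
Let $\Omega=W/K$ and let $s$ be a continuous section, by (F3). Each translate $t(s)$ is also a section, so
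$c(t)=s^{-1}t(s)$, with the inverse taken pointwise, is a cocycle in the group of continuous maps $\Omega\to K$.
By Lemma \ref{lang}, $c(t)=z^{-1}t(z)$ for such a map $z$. Then $sz^{-1}$ is an equivariant section. Its value at
the coset $K$ is a fixed element of $K$. Multiply the section on the right by the inverse of that element.
\end{prf}

\begin{lem}
\label{toa}
Each of (d) and (g) implies (a).
\end{lem}

\begin{prf}
Let $C=\Fix(\Lambda)$ be a cylinder code, with $H$ and $e$ as in Section 2.

Assume (d), and put $Q=q^{[H:\Lambda]}$. Then $\sigma^{ne}$ has $Q^n$ fixed points in $C$. By (F2),
$Q^n=R^n|\Fix(\alpha^n)|$ for all $n\ge1$, where $R$ is a positive integer and $\alpha$ is an automorphism of a
finite group. The last factor is positive and bounded, so $R=Q$. Taking $n$ to be the order of $\alpha$ shows that
the finite group is trivial. Thus $C$ is conjugate to a full shift. Lemma \ref{split}, applied to $C$ and two half
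lines, shows that $C$ is strongly controllable.

Assume (g). The normal subgroups $N_k=C^{(-\infty,k)}C^{[-k,\infty)}$ increase with $k\ge0$. Since $C$ is of finite
type, $N_0$ contains the kernel of $\chi^{[0,w)}$ on $C$ for large $w$, and so has finite index. Therefore the union
$N$ equals some $N_k$. It is invariant under $\sigma^e$, and some $\tau=ne$ with $n\ge1$ acts trivially on the finite
group $C/N$. For any $a\in C$, there is a cocycle on $\Lambda\oplus\Z\tau$ that is trivial on $\Lambda$ and takes the
value $a$ at $\tau$. By (g), $a=z^{-1}\sigma^\tau z$ with $z$ fixed by $\Lambda$. Then $z\in C$, so $a\in N$. Hence
$C=N_k$.
\end{prf}

Clearly (c) implies (d). So far we have shown
\begin{equation}
\label{sofar}
\text{(c)}\Rightarrow\text{(e)}\Rightarrow\text{(f)}\Rightarrow\text{(g)}\Rightarrow\text{(a)},\qquad
\text{(c)}\Rightarrow\text{(d)}\Rightarrow\text{(a)},\qquad
\text{(b)}\Rightarrow\text{(f)}.
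\end{equation}
It remains to show that (a) implies (c) and (b).

\section{THE NORMAL CHAIN OF $A$}

\subsection{A generic direction}

Each choice of $\lambda$ gives two normal chains, $A^{[i,\infty)}$ and $A^{(-\infty,i]}$. Their quotients are group
shifts of dimension $d-1$. We choose $\lambda$ so that these quotients are full shifts. The group $L$ below is the
usual one in entropy computations for group shifts; compare \cite{BS}. Replacing the lexicographic order by a
linear functional is a standard device from the theory of Gr\"obner bases.

\begin{lem}
\label{cut}
Let $A$ be any group shift on $\Z^d$, $d\ge1$. There are a surjective $\lambda:\Z^d\to\Z$ with kernel $H$, subgroups
$L$ and $L'$ of $G$, and an integer $m\ge1$ with the following properties. Restriction to row $0$ maps
$A^{[0,\infty)}$ onto $L^H$ and $A^{(-\infty,0]}$ onto $(L')^H$. The first of these maps has a continuous
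$H$-equivariant section $s:L^H\to A^{[0,m]}$.
\end{lem}

\begin{prf}
Let $L$ be the group of values $a(0)$, where $a\in A$ and $a(t)=1$ for all $t<0$. Let $L_0\subset L$ be the group
obtained when $a$ is also required to have finite support. We first show $L_0=L$.

Let $Q$ be a cube. Let $\partial Q$ be the set of its sites that lie in a window not contained in $Q$. Adding the sites
of $Q$ one at a time in increasing order gives
$$
|\chi^Q(A)|\ge|L|^{|Q|},\qquad|A^Q|\le|L_0|^{|Q|}.
$$
Indeed, at each site the values compatible with the identity at all earlier sites of $Q$ include $L$ in the first
case, and lie in $L_0$ in the second. The patterns in $\chi^Q(A)$ that are trivial on $\partial Q$ form a subgroup of
index at most $|G|^{|\partial Q|}$. By (F1) they extend by the identity to elements of $A^Q$. Hence
$$
|L|^{|Q|}\le|G|^{|\partial Q|}\,|L_0|^{|Q|}.
$$
As $Q$ grows, $|\partial Q|/|Q|\to0$, so $L_0=L$.

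For each $\gamma\in L$ we can now choose $g(\gamma)\in A$ of finite support, with value $\gamma$ at $0$ and $1$ at all
$t<0$. By compactness there is a finite set $F\subset\{t<0\}$ such that $a(0)\in L$ whenever $a\in A$ is trivial on $F$.
The reversed order gives $L'$, $g'(\gamma)$ and $F'\subset\{t>0\}$ in the same way.

Put $\lambda(t)=\sum_iM^{d-i}t_i$. For large $M$, the sign of $\lambda(t)$ is the lexicographic sign of $t$ for every $t$
in $F$, in $F'$, and in the supports of the chosen elements. If $a\in A^{[0,\infty)}$ and $h\in H$, then $a$ is trivial
on $h+F$, so $a(h)\in L$. In the other direction, all sites other than $0$ in the support of any $g(\gamma)$ lie in rows
$1,\ldots,m$, for some $m\ge1$. Therefore
$$
s(v)=\prod_{h\in H}\sigma^hg(v(h)),\qquad v\in L^H,
$$
lies in $A^{[0,m]}$ and restricts to $v$ on row $0$. This map is continuous and $H$-equivariant. The argument for $L'$
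is symmetric.
\end{prf}

For a given $A$, we now fix $\lambda$, $H$, $e$, $L$, $m$ and $s$ as in Lemma \ref{cut}. For $k\ge m$, the map
$(v,a)\mapsto s(v)a$ is an $H$-conjugacy
\begin{equation}
\label{peel}
L^H\times A^{[1,k]}\longrightarrow A^{[0,k]}.
\end{equation}

\begin{lem}
\label{half}
For any subgroup $\Lambda\subset H$ and any $i$, every cocycle from $\Lambda$ to $A^{[i,\infty)}$, or to
$A^{(-\infty,i]}$, is a coboundary in that group.
\end{lem}

\begin{prf}
Take $A^{[0,\infty)}$; the other cases follow by translation and symmetry. The restriction of the cocycle to row $0$ is
a cocycle in $L^H$. This full shift satisfies (f), so the restriction is a coboundary by Lemma \ref{lang}. Since
$A^{[0,\infty)}$ maps onto $L^H$, we can modify the cocycle by some $z_0\in A^{[0,\infty)}$ so that it takes values in
$A^{[1,\infty)}$. Repeat with $z_j\in A^{[j,\infty)}$ for $j=1,2,\ldots$. The product $\cdots z_2z_1z_0$ converges, and
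modifying by it makes the cocycle trivial.
\end{prf}

\subsection{The slab group}

Define the {\it slab group} $K=A^{[0,m)}$. It is a group shift on $H$.

\begin{thm}
\label{slab}
If $A$ satisfies (a), then
\begin{equation}
\label{glue}
A=A^{(-\infty,m)}\,A^{[0,\infty)},
\end{equation}
and $K$ satisfies (g) in dimension $d-1$.
\end{thm}

\begin{prf}
Let $\Lambda$ have finite index in $H$, and let $C=\Fix(\Lambda)$. The section $s$ takes $\Lambda$-fixed rows to elements
of $C$. Hence $C^{[i,\infty)}=C^{[i,i+m]}C^{[i+1,\infty)}$ for all $i$. Applying this for $i=-k,\ldots,-1$ gives
$C^{[-k,\infty)}\subset C^{(-\infty,m)}C^{[0,\infty)}$ for every $k$. By (a) and a shift,
$C=C^{(-\infty,0)}C^{[-k,\infty)}$ for some $k$. Therefore
\begin{equation}
\label{cyl}
C=C^{(-\infty,m)}\,C^{[0,\infty)},
\end{equation}
where $m$ does not depend on $\Lambda$. Every point of $A$ with finite orbit lies in some such $C$. These points are dense
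and the right side of (\ref{glue}) is compact, so (\ref{glue}) holds.

Now let $c:\Lambda\to K$ be a cocycle. By Lemma \ref{half}, there are $x\in A^{[0,\infty)}$ and $y\in A^{(-\infty,m)}$ with
$$
c(t)=x^{-1}\sigma^tx=y^{-1}\sigma^ty\qquad(t\in\Lambda).
$$
Then $yx^{-1}\in C$. By (\ref{cyl}), $yx^{-1}=\dot y^{-1}\dot x$ with $\dot y\in C^{(-\infty,m)}$ and
$\dot x\in C^{[0,\infty)}$. The element $z=\dot yy=\dot xx$ lies in both $A^{(-\infty,m)}$ and $A^{[0,\infty)}$, so it lies
in $K$. Since $\dot x$ is $\Lambda$-fixed, $z^{-1}\sigma^tz=c(t)$.
\end{prf}

\section{THE DECOMPOSITION OF $A$}

We now write an element of $A$ as an ordered product of elements supported in slabs, and show that the ambiguity is one
copy of $K$ for each row. This is a nonlinear analogue of the linearization used for Laurent extensions in algebraic
$K$-theory \cite{BHS}. For a subshift $B$ on $H$, let $B^\Z$ be the subshift on $\Z^d=H\oplus\Z e$ with an independent copy
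of $B$ in each row.

\begin{thm}
\label{stable}
Condition (a) implies (c). Hence (a) and (c)--(g) are equivalent.
\end{thm}

\begin{prf}
We use induction on $d$. By Theorem \ref{slab}, (\ref{sofar}) and the induction hypothesis, $K$ satisfies (c) and (f).

By (\ref{glue}), the natural map $A^{(-\infty,m)}/K\to A/A^{[0,\infty)}$ is an isomorphism of compact groups. So Corollary
\ref{section}, in dimension $d-1$, gives a continuous $H$-equivariant map $p_0:A\to A^{(-\infty,m)}$ such that $p_0(a)$ agrees
with $a$ on all negative rows. Put $p_i=\sigma^{ie}p_0\sigma^{-ie}$. Then $p_i(a)$ agrees with $a$ on rows below $i$ and is
trivial from row $i+m$ on. Define
$$
\Phi:A\times\prod_{i\in\Z}A^{[i,i+m)}\longrightarrow\prod_{i\in\Z}A^{[i,i+m]},\qquad
\Phi(a,(z_i))=(b_i^{-1}b_{i+1})_i,\quad\text{where }b_i=p_i(a)z_i.
$$
Both $b_i$ and $b_{i+1}$ agree with $a$ below row $i$ and are trivial above row $i+m$, so $\Phi$ has the stated target.

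Conversely, given $y_i\in A^{[i,i+m]}$ for all $i$, put
$$
a=\prod_jy_j,\qquad b_i=\prod_{j<i}y_j,\qquad z_i=p_i(a)^{-1}b_i.
$$
Again $b_i$ agrees with $a$ below row $i$ and is trivial from row $i+m$ on. So $z_i\in A^{[i,i+m)}$, and
$\Phi(a,(z_i))=(y_i)$. If we begin with $(a,(z_i))$ and apply both constructions, the products telescope and return
$(a,(z_i))$, because $b_i\to\one$ as $i\to-\infty$ and $b_i\to a$ as $i\to\infty$. Thus $\Phi$ is a bijection. It is continuous
and commutes with $H$ and with $\sigma^e$.

The domain of $\Phi$ is $A\times K^\Z$. By (\ref{peel}) with $k=m$, its target is conjugate to $(L^H\times K)^\Z$. So we have a
$\Z^d$-conjugacy
\begin{equation}
\label{key}
A\times K^\Z\longrightarrow L^{\Z^d}\times K^\Z.
\end{equation}
By (c) for $K$, there are $n'$ and $n$ such that $K^\Z\times[n']^{\Z^d}$ is conjugate to $[n]^{\Z^d}$. Multiplying (\ref{key}) by
$[n']^{\Z^d}$ gives (c), with $q=|L|$. The last statement follows from (\ref{sofar}).
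\end{prf}

\section{THE GENERATOR GROUP $(\calu,\circ)$}

\subsection{Construction of the generator chain}

To keep the granules normal through the induction, we prove slightly more than (b).

\begin{thm}
\label{chain}
Let $A$ satisfy (e), and let $W$ be a group shift over the same alphabet that contains $A$ as a normal subgroup. Then $A$ has a
generator chain of depth $2^d$ in which each $A_k$ is normal in $W$ and each granule $\Gamma_k^t$ is normal in $W/A_{k-1}$.
\end{thm}

\begin{prf}
For $d=0$, take the single granule $A$. Let $d\ge1$. By Theorems \ref{slab} and \ref{stable}, (\ref{glue}) holds and $K$ satisfies
(e) and (f). Choose $w\ge1$ so that the values of $\lambda$ on any window differ by at most $w$. Put $n=w+m$, and divide the rows
into the intervals
$$
I_j=[jn,jn+w),\qquad J_j=[jn+w,(j+1)n),\qquad j\in\Z.
$$
No window meets two different $J_j$. Define three group shifts on $H$,
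$$
S=A^{J_0},\qquad T=\chi^{I_0}(A),\qquad V=A^{J_{-1}\cup I_0\cup J_0}=A^{[-m,n)}.
$$
The group $S$ is a translate of $K$, so it satisfies (e).

We show that $T$ satisfies (e). Let $a\in A$. By a translate of (\ref{glue}), some element of $A^{(-\infty,n)}$ agrees with $a$ below
row $w$. By another translate, some element of $A^{[-m,\infty)}$ agrees with this new element from row $0$ on. It lies in $V$ and
agrees with $a$ on $I_0$. Thus $\chi^{I_0}:V\to T$ is onto. By (F1) its kernel is $A^{J_{-1}}\times A^{J_0}\simeq K\times K$, which
satisfies (f). Corollary \ref{section} gives a continuous $H$-equivariant section
$$
\psi:T\to V,\qquad\psi(\one)=\one.
$$
So $T$ is a retract of $V$. By repeated use of (\ref{peel}), $V$ is conjugate to $(L^H)^n\times K$, which is a retract of a full
shift. Hence $T$ satisfies (e).

Next consider the sequence given by restriction to the union of the $I_j$,
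\begin{equation}
\label{exact}
1\longrightarrow\prod_j\sigma^{jne}S\longrightarrow A\longrightarrow\prod_j\sigma^{jne}T\longrightarrow1.
\end{equation}
The kernel is as stated by (F1). To see that the restriction is onto, lift the $j$th component to $\sigma^{jne}V$ and take the
ordered product of the lifts. The $j$th lift is trivial on every $I_i$ with $i\ne j$. So (\ref{exact}) is exact.

The groups $S$ and $T$ are normal in $\chi^{J_0}(W)$ and $\chi^{I_0}(W)$, respectively. By induction they have generator chains
$(S_k)$ and $(T_k)$ of depth $r=2^{d-1}$, with the stated normality in these two groups. We may take a common period
$\Lambda_0\subset H$. For $0\le k\le r$, put
$$
A_k=\prod_j\sigma^{jne}S_k,\qquad A_{r+k}=\text{the preimage in $A$ of }\prod_j\sigma^{jne}T_k.
$$
The two definitions of $A_r$ agree by (\ref{exact}). Each successive quotient has the form
$(\Gamma^{\Lambda_0})^\Z=\Gamma^\Lambda$, equivariantly for $\Lambda=\Lambda_0\oplus\Z ne$.

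Conjugation by an element of $W$ acts on each product in (\ref{exact}) factor by factor, through its restrictions to the $J_j$ and
$I_j$. So the subgroups and granules have the required normality. The granules that come from $S$ have representatives of finite
support in $S$. For those that come from $T$, apply $\psi$ to representatives of finite support. The results have finite support,
since $\psi$ is a sliding block map with $\psi(\one)=\one$, and they are trivial on $I_j$ for $j\ne0$.
\end{prf}

By Theorem \ref{stable}, (a) implies (e). Taking $W=A$ in Theorem \ref{chain} then gives (b). With (\ref{sofar}), this completes the
proof of Theorem \ref{main}.

\subsection{Linear systems with a kernel}

We now prove Theorem \ref{image}.

\begin{prf}
In a generator group, the arrays with finitely many nontrivial labels are dense. A sliding block homomorphism takes them to elements
of finite support. This proves necessity.

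Conversely, let $B$ be a cube centered at $0$ that contains the supports of the elements $g(\gamma)$ in the proof of Lemma \ref{cut}.
Put $N=A^B$, a finite normal subgroup of $A$. For each family $y_t\in\sigma^tN$, $t\in\Z^d$, form the partial products
$x_t=\prod_{t'\le t}y_{t'}$. Let $P$ be the set of all families $(x_t)$ obtained this way. If $t^-=t-(0,\ldots,0,1)$ is the predecessor
of $t$, then $y_t=x_{t^-}^{-1}x_t$. The termwise product $(x_t\dot x_t)$ of two families in $P$ arises from
$$
\dot x_{t^-}^{-1}\,y_t\,\dot x_{t^-}\,\dot y_t\in\sigma^tN,
$$
as we see by telescoping the finitely many nontrivial factors at each site. Since $A$ has finite exponent, $P$ is a group.

At each site $v$, record the word $(x_{v+b}(v))_{b\in B}\in G^B$. These words determine the family, because $x_t(v)$ can change only when
$t\in v+B$. They exhibit $P$ as a group shift over $G^B$, and this group shift is conjugate to the full shift $N^{\Z^d}$. By Theorem
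\ref{main}, $P$ is isomorphic to a generator group.

Taking the last letter of each word gives a continuous equivariant homomorphism $P\to A$, with value $\prod_ty_t$. Its image is a closed
subgroup that contains all translates of the $g(\gamma)$. By Lemma \ref{cut} it therefore contains every $A^{[i,\infty)}$, and so every
element of finite support. If these elements are dense, the image is $A$.
\end{prf}

\section{CONSEQUENCES AND EXAMPLES}

\subsection{Consequences}

By Lemma \ref{split}, a group shift that is conjugate to a full shift under some subgroup of finite index satisfies the conditions of
Theorem \ref{main}. The converse is contained in (b). This gives the following.

\begin{cor}
A group shift on $\Z^d$ is conjugate to a full shift under some subgroup of finite index if and only if it has the periodic point counts
of a full shift on $\Z^d$.
\end{cor}

A shift of finite type has the {\it finite extension property} \cite{BMP} if, for some choice of windows and some $\rho$, every pattern on
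a set $D$ that has a locally admissible extension to $D_\rho$ extends to a point of the shift. Retracts of full shifts have this property
\cite[Theorems 1.5 and 1.6]{PS}. For group shifts the converse holds.

\begin{cor}
A group shift on $\Z^d$ with the finite extension property satisfies the conditions of Theorem \ref{main}.
\end{cor}

\begin{prf}
Let the windows have diameter at most $w$, and let $a\in A^{E\cup F}$. Let $b$ be the array equal to $a$ on $E$ and to $1$ elsewhere. It agrees
with $\one$ outside $E$ and with $a$ outside $F$. So every window on which $b$ is not admissible lies in $E_w\cap F_w$. By the extension property
and compactness, some $\dot b\in A$ agrees with $b$ outside $(E_w\cap F_w)_\rho$. Then $\dot b\in A^{E_{w+\rho}}$ and
$\dot b^{-1}a\in A^{F_{w+\rho}}$, which is (f).
\end{prf}

Decision problems for group shifts are studied in \cite{BK}. Theorem \ref{main} settles one more.

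\begin{cor}
There is an algorithm that, given a finite list of forbidden patterns defining a group shift on $\Z^d$, decides whether the conditions of
Theorem \ref{main} hold.
\end{cor}

\begin{prf}
Run two searches. The first computes $q=|\Fix(\Z^d)|$ and looks for a $\Lambda$ that violates (d). The second looks for a local rule on
$G^{\Z^d}$ and a radius $k$, at least its range, with two properties: the rule never produces a forbidden pattern, and it returns the central
letter of every locally admissible pattern on $[-k,k]^d$. Both are finite checks, and together they imply (e). Conversely, if (e) holds,
extending the local rule of the map from $A$ to the full shift gives a retraction $G^{\Z^d}\to A$, and compactness gives $k$. By Theorem
\ref{main}, exactly one search stops.
\end{prf}

\subsection{Two examples}

We use additive notation. Let $e_1,e_2$ be the first two basis vectors, and put $x=\sigma^{e_1}-1$ and $y=\sigma^{e_2}-1$.

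\begin{ex}{1}
Let $d=2$ and $A=\{(xh,yh):h\in(\Z/2)^{\Z^2}\}$. Since $A$ is a sliding block image of a full shift, any two of its elements can be glued on any
two sets that are more than a fixed distance apart. Every $(a_1,a_2)\in A$ satisfies $ya_1=xa_2$. So on the cylinder code $\Fix(\Z e_1)$, the
component $a_1$ is constant. Both constants occur, for $h=0$ and for $h(t)=t_1\bmod2$. This cylinder code is not strongly controllable. Thus $A$
is an image of a generator group, but has no generator chain of any period. That the one dimensional theory can fail in this way was shown in
\cite{BS}.
\end{ex}

\begin{ex}{2}
Let $d\ge2$. On pairs of arrays, define $D(a_1,a_2)=(xh,yh)$, where $h=ya_1-xa_2$. Then $D^2=0$, so $(2+D)(2-D)=4$. Let
$$
A=\{a\in((\Z/4)^2)^{\Z^d}:(2+D)a=0\}.
$$
This group is nontrivial, since it contains the constant array $(2,0)$. For any array $a$, let $\tilde a$ be its lift with entries in
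$\{0,1,2,3\}$. The sliding block map
$$
a\longmapsto(2-D)\left\lfloor(2+D)\tilde a/4\right\rfloor\bmod4
$$
takes the full shift into $A$. On $A$ no rounding occurs, and the map is the identity. So $A$ satisfies (e), and hence all the conditions of
Theorem \ref{main}.

Suppose $A$ had a generator chain with period $\Z^d$. Its first nontrivial term would be a full product $\Gamma^{\Z^d}$, with $\Gamma$ a nontrivial
$2$-group. Let $g$ be an element of order $2$ in the granule at $0$. Then $g$ has finite support, and $\sum_t\sigma^tg\ne0$. Write $g=2(g_1,g_2)$,
and regard $g_1$ and $g_2$ as Laurent polynomials over $\Z/2$. The equation $(2+D)g=0$ gives $x(yg_1-xg_2)=0$, so $yg_1=xg_2$. The Laurent polynomial
ring has unique factorization, and $x$ and $y$ are coprime. So $x$ divides $g_1$ and $y$ divides $g_2$. The coefficients of each $g_i$ therefore sum
to zero, and $\sum_t\sigma^tg=0$. This is a contradiction. Thus the period in (b) cannot always be $\Z^d$, even for an abelian alphabet.
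\end{ex}

\end{document}
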